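# Bayes Calibrates, Cross Validation Need Not: What the Marginal Likelihood Tunes in Regression with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalty of a ridge regression can be tuned quickly by maximizing the marginal likelihood, or evidence. The usual justification assumes that the coefficients were drawn from the prior. We show what the method achieves when they were not: it calibrates the predictions.

We consider Gaussian covariates of any dimension and covariance, and a response that depends on them through a fixed number of linear combinations. We prove that the gradient of the log evidence measures the out-of-sample calibration error. At every stationary point whose residual degrees of freedom are proportional to the sample size $n$, the test residual is therefore nearly orthogonal to the prediction. Under a fourth-moment condition the error is of order $n^{-1/2}$, up to logarithms of $n$ and of the hyper-parameters. The result holds for every log-concave prior, and for each of a fixed number of separately tuned blocks of coefficients. For jointly Gaussian data and non-vanishing predictions, the whole predictive distribution is calibrated conditionally on its mean.

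In contrast, in Gaussian linear models with $p$ proportional to $n$ and finitely many distinct covariance eigenvalues, cross validation that finds a positive optimal penalty has a limiting calibration slope between $1/2$ and $4/3$. Both bounds are sharp.

## 1 Introduction

Given $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, ridge regression [2] returns $\hat\beta=(X^{\rm T}X+\lambda I)^{-1}X^{\rm T}y$. The penalty $\lambda$ is most often chosen by leave-one-out cross validation (LOOCV). Tew, Boley and Schmidt [1] proposed a fast alternative: an expectation maximization (EM) algorithm that finds a stationary point of the evidence multiplied by a weak hyper-prior. They found it competitive on real data, where there is little reason to believe the Gaussian prior.

However, the two methods have had justifications of very different strength. LOOCV consistently estimates the prediction error for fixed coefficient vectors [3]. The evidence can select a penalty with suboptimal error when the prior is wrong [5]. This leaves a basic question: *what property does the penalty chosen by EM have when the prior is wrong?*

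In this work, we show that the property is calibration. Let $\mu=x_0^{\rm T}\hat\beta$ be the prediction at a test point $(x_0,y_0)$, and let ${\rm E}_0$ average over the test point with the training data fixed. The *calibration slope* ${\rm E}_0[\mu y_0]/{\rm E}_0[\mu^2]$ is the factor by which unlimited fresh data would tell us to rescale the predictions. It equals one exactly when

$$
{\rm E}_0[\mu(y_0-\mu)]=0. \tag{1}
$$

Our results are as follows.

- **The evidence gradient is the calibration error** (Theorem 3.2). This holds for Gaussian covariates, multi-index responses and any log-concave prior. The bound is finite-sample and uniform over the hyper-parameters. It needs large residual degrees of freedom and a noise scale that is not too small, both of which can be checked from the data. Its constants do not depend on $p$, the covariance or the true coefficients.
- **Every EM fixed point with enough residual degrees of freedom is calibrated** (Corollary 3.3). Under the same assumptions, it satisfies (1) approximately and is never appreciably worse than predicting zero. Unimodality is not needed.
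- **Cross validation can be miscalibrated by a constant factor** (Theorem 5.1). For Gaussian linear models in the proportional limit, with finitely many distinct eigenvalues and a positive optimal penalty, the sharp bounds on its slope are $1/2$ and $4/3$.

Calibration is a different goal from accuracy, and Section 5 also gives an example in which it has a substantial cost in squared error.

We first discuss earlier work (Sec. 2) and state the main result (Sec. 3). We then present the estimate on which it rests (Sec. 4) and compare with LOOCV (Sec. 5). The proofs are in Appendices A to C.

## 2 Ridge Regression and Calibration

Shrinking predictions until their calibration slope is one goes back to Copas [7]. The slope is a standard diagnostic for clinical prediction models, where it is known to vary widely after cross-validated shrinkage [8]. In animal breeding, Method R [9] estimates variance components by forcing a similar slope to equal one. Its justification assumes a correct random-effects model.

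The stationarity equations of the evidence are classical [6]. Fong and Holmes [14] wrote its value as a sum of cross-validation scores. Krzakala et al. [10] used EM to impose the Nishimori identities, which a correctly specified posterior satisfies automatically. Frequentist studies of Bayesian uncertainty in smoothing, such as [12, 13], concern coverage of the regression function rather than (1).

The closest observation is due to Clarté et al. [11]. By evaluating asymptotic formulas for a random-features classifier, they found that evidence maximization gave nearly calibrated probabilities, while tuning for accuracy did not. Our theorem establishes such a phenomenon for regression.

The closest technique is Bellec's [15, 16]. He uses Gaussian integration by parts to estimate out-of-sample quantities of convex M-estimators, also in single-index models. Barbier et al. [17] derived the asymptotic error of mismatched Bayesian regression with a Gaussian prior. For ridge itself, sharp results on generalized cross validation (GCV) are available [3, 18], and an asymptotic Gaussian-prior version of (1) can be derived from random matrix limits and identity (3) below. A general log-concave posterior has no resolvent formula and requires a different argument.

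## 3 Bayesian Regression and the Evidence

**Shrinkage Prior.** We fit the working model

$$
y\mid X,\beta,\sigma\sim N_n(X\beta,\sigma^2I),\qquad \beta=\sum_{j=1}^J\beta_j,\qquad \beta_j=\sigma\tau_jb_j,\qquad (b_1,\dots,b_J)\sim\Pi, \tag{2}
$$

where $\Pi$ is a fixed log-concave probability measure on $\mathbb R^{pJ}$, possibly supported on an affine subspace. Taking $J=1$ and $\Pi=N(0,I)$ gives ridge regression with $\lambda=\tau^{-2}$. Laplace coordinates give the Bayesian lasso [19], and $J>1$ allows one penalty per group of covariates. We never assume that (2) generated the data.

Write $\langle\cdot\rangle$ for the posterior mean given $(\tau,\sigma)$, and $\ell(\tau,\sigma)$ for the log evidence. Put $\hat\beta=\langle\beta\rangle$, and define the *residual degrees of freedom*

$$
d=n-\sigma^{-2}\,{\rm tr}\,{\rm Cov}(X\beta\mid X,y,\tau,\sigma).
$$

The scores for the prior scales, and for the noise scale with the prior of $\beta$ held fixed, are

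$$
\ell_j=\frac{\partial\ell}{\partial\log\tau_j}=\frac{\langle(y-X\beta)^{\rm T}X\beta_j\rangle}{\sigma^2},\qquad
\ell_0=\frac{\partial\ell}{\partial\log\sigma}-\sum_{j=1}^J\ell_j=\frac{|y-X\hat\beta|^2}{\sigma^2}-d .
$$

**Scores and Leave-One-Out Residuals.** An exact identity explains why calibration appears. It is the exact counterpart of the gradient formula used in expectation propagation [20].

**Lemma 3.1.** *For arbitrary data, let $p_i(\alpha)$ be the average of the density $N(y_i;\sum_j\alpha_jx_i^{\rm T}\beta_j,\ \alpha_0^2\sigma^2)$ over the posterior computed without observation $i$. Then, for $j=0,\dots,J$,*

$$
\ell_j=\sum_{i=1}^n\frac{\partial\log p_i}{\partial\alpha_j}\Big|_{\alpha=(1,\dots,1)} .
$$

*Proof.* By Bayes' rule, the $i$-th term is the full posterior mean of the derivative of the $i$-th log-likelihood term. Summing gives the formulas for $\ell_j$ and $\ell_0$ above. ∎

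So the evidence is stationary exactly when rescaling the leave-one-out forecasts gives no first-order gain. For ridge there is a second form of this fact. Let $B=\lambda(XX^{\rm T}+\lambda I)^{-1}$, so that $d={\rm tr}B$, and let $\tilde e=(n/d)By$ be the GCV residuals. Maximizing over $\sigma$ leaves $\ell=\frac12\log\det B-\frac n2\log y^{\rm T}By$ plus a constant. Since $\partial B/\partial\log\lambda=B-B^2$,

$$
\frac{\partial\ell}{\partial\log\lambda}=-\frac{d^2}{2n\,y^{\rm T}By}\,(y-\tilde e)^{\rm T}\tilde e. \tag{3}
$$

Both identities concern the training sample. The main theorem transfers them to new data.

**Calibration.** We make the following assumption.

> **(D)** The pairs $(x_i,y_i)$, $i=0,\dots,n$, are i.i.d., with $x_0\sim N_p(0,\Sigma)$ and $0<{\rm E}y_0^2<\infty$. For some $p\times k$ matrix $U$, $y_0$ is independent of $x_0$ given $U^{\rm T}x_0$.

With $k=1$ this includes all linear models with independent noise. It also includes nonlinear links, binary labels, and noise whose variance depends on the index. Let

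$$
\Delta=\sup_\xi\Big|\frac1n\sum_{i=1}^n\xi_i^2-1\Big|,
$$

where $\xi$ ranges over linear combinations of $(U^{\rm T}x,y)$ with ${\rm E}\xi^2=1$. This space has dimension at most $k+1$. Hence $\Delta=O_P(n^{-1/2})$ when these $\xi$ have bounded fourth moments.

We choose units so that ${\rm E}y_0^2=1$ and $\int b_j^{\rm T}\Sigma b_j\,d\Pi\le1$. This rescales $\sigma$ and the $\tau_j$, but changes neither $d$ nor the scores.

The index $j=+$ denotes the sum over blocks, so $\beta_+=\beta$ and $\ell_+=\sum_{j\ge1}\ell_j$. For $j\in\{1,\dots,J,+\}$ put

$$
\mu_j=x_0^{\rm T}\langle\beta_j\rangle,\qquad v_j={\rm E}_0\,{\rm Cov}(x_0^{\rm T}\beta_j,\,x_0^{\rm T}\beta),\qquad s_j^2=\sigma^2+{\rm E}_0\langle(x_0^{\rm T}\beta_j)^2\rangle,
$$

where the covariance is under the posterior. Then $\mu=\mu_+$, and $v=\sigma^2+v_+$ is the average predictive variance.

**Theorem 3.2.** *Assume (D), let $\Pi$ be log-concave, and let $0<\delta<1$. There is a constant $K$, depending only on $J$ and $k$, with the following property. Define*

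$$
L=\log\frac{en}{\delta}+|\log\sigma|+\sum_{j=1}^J|\log\tau_j|,\qquad
\varepsilon=K\left\{\Big(\frac nd\Big)^2\frac{L^3}{\sqrt n}+\Delta\right\}.
$$

*With probability at least $1-\delta$, every $(\tau,\sigma)\in(0,\infty)^{J+1}$ with $\varepsilon\le1$ and $\ell_0\le d$ satisfies*

$$
\left|{\rm E}_0[\mu_j(y_0-\mu)]-\frac{\sigma^2\ell_j-v_j\ell_0}{d}\right|\le\varepsilon\,s_j\sqrt v,\qquad j\in\{1,\dots,J,+\}, \tag{4}
$$

$$
\left|\frac{{\rm E}_0(y_0-\mu)^2}{v}-1-\frac{\ell_0}{d}\right|\le\varepsilon. \tag{5}
$$

In other words, the scores and the calibration errors determine each other. For example, take $J=1$ and maximize the evidence over $\sigma$. Then $\ell_0=-\ell_1$, and (4) becomes

$$
{\rm E}_0[\mu(y_0-\mu)]\approx\frac vd\,\frac{\partial\ell}{\partial\log\tau}.
$$

Up to the stated error, the evidence asks for less shrinkage exactly when the out-of-sample calibration slope exceeds one.

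**Corollary 3.3.** *On the same event, and with a larger $K=K(J,k)$, every $(\tau,\sigma)$ with $\varepsilon\le1$ and $|\ell_0|,\dots,|\ell_J|\le3$ has the following properties.*

*(i) $|{\rm E}_0[\mu(y_0-\mu)]|\le\varepsilon$. Hence the calibration slope is within $\varepsilon/{\rm E}_0\mu^2$ of one, and the test $R^2$ satisfies*

$$
1-{\rm E}_0(y_0-\mu)^2\ge{\rm E}_0\mu^2-2\varepsilon .
$$

*(ii) Reweighting the blocks on fresh data gains little. For all $\alpha\in\mathbb R^J$,*

$$
{\rm E}_0\Big(y_0-\sum_j\alpha_j\mu_j\Big)^2\ge{\rm E}_0(y_0-\mu)^2-2\varepsilon\sqrt v\sum_j|\alpha_j-1|s_j .
$$

*(iii) Suppose that $(x_0,y_0)$ is centered and jointly Gaussian. Let $F(\cdot\mid x_0)$ be the posterior predictive distribution function at $(\tau,\sigma)$. Then*

$$
{\rm E}_0\sup_t\big|{\rm P}_0(y_0\le t\mid\mu)-F(t\mid x_0)\big|\le\varepsilon\big/\sqrt{{\rm E}_0\mu^2}.
$$

**Expectation Maximization.** A fixed point of the algorithm of [1] with $\tau,\sigma>0$ is a stationary point of

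$$
\ell-\log\sigma^2-\tfrac12\log\tau^2-\log(1+\tau^2).
$$

It has $\ell_1=1+2\tau^2/(1+\tau^2)\in(1,3)$ and $\ell_0=2-\ell_1\in(-1,1)$. Corollary 3.3 therefore covers all its fixed points with $\varepsilon\le1$ at once, when it is run without empirical centering or standardization.

The error bound is of order $L^3/\sqrt n+\Delta$ whenever $d$ is proportional to $n$. For every log-concave prior, $d\ge n-p$, by (I2) in Appendix A. For ridge, Jensen's inequality gives

$$
d\ge\frac{n}{1+{\rm tr}(XX^{\rm T})/(n\lambda)} .
$$

A bounded fitted signal-to-noise ratio therefore suffices, however large $p$ is.

## 4 Out-of-Sample Identities via Integration by Parts

After whitening, the posterior takes the following form. Let $G$ be an $n\times p'$ matrix, and let $\theta=\theta(b)$ and $\omega=\omega(b)$ be fixed affine maps into $\mathbb R^{p'}$. Let $\langle\cdot\rangle$ be the mean under the measure proportional to $e^{-|G\theta|^2/2}\,\Pi(db)$.

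Hats denote posterior means and tildes denote centered variables, so that $\theta=\hat\theta+\tilde\theta$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. Put

$$
r=G\theta,\quad \rho=|\hat r|^2,\quad d=n-\langle|\tilde r|^2\rangle,\quad C=\langle\tilde\theta\tilde\theta^{\rm T}\rangle,\quad \gamma=\langle\tilde\theta\cdot\tilde\omega\rangle,
$$

$$
S=n+\rho,\qquad T=1+\langle|\theta|^2\rangle,\qquad w^2=1+\langle|\omega|^2\rangle .
$$

Inner products in $\mathbb R^n$ will be training quantities, and inner products in $\mathbb R^{p'}$ will be test quantities.

**Proposition 4.1.** *Let $G$ have i.i.d. standard normal entries and let $\Pi$ be log-concave. Let $t\ge1$ and $q=2+\lceil\log n\rceil$. With probability at least $1-6e^{-t}$,*

$$
d^2\|C\|\lesssim t^2q^2ST, \tag{6}
$$

$$
d\,\big|\langle\tilde r\cdot G\tilde\omega\rangle-d\gamma\big|+d\,\big|\hat r\cdot G\hat\omega-d\,\hat\theta\cdot\hat\omega+\rho\gamma\big|\lesssim t^2q\,S^{3/2}T^{1/2}w, \tag{7}
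$$

*where the implied constants are absolute.*

The main difficulty is (6). When $p>n$, the likelihood is flat in many directions, and the prior need not have any curvature. Nevertheless, if $d$ and $S$ are of order $n$ and $T$ is bounded, (6) shows that the posterior variance is $O(1/n)$ in *every* direction, up to logarithms. This makes the posterior stable enough in $G$ for (7) to hold. The proof applies Gaussian integration by parts to $GC^q$ and uses the thin-shell theorem of Klartag and Lehec [21].

## 5 Comparison with Cross Validation

Consider the model $y_0=x_0^{\rm T}\beta_*+N(0,\sigma_*^2)$, with Gaussian covariates, independent noise and fixed $\sigma_*>0$. Let $\Sigma$ have finitely many fixed eigenvalues $\nu_l>0$, with multiplicities $p_l$ satisfying $p_l/n\to\phi_l\in(0,\infty)$. Let the $l$-th eigenspace contribute a fixed amount $e_l\ge0$ to $\beta_*^{\rm T}\Sigma\beta_*$, with $\sum_le_l>0$.

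In this section the ridge penalty is written $n\lambda$. Define $\kappa>0$ and $h_l$ by

$$
h_l=\frac{\nu_l}{\nu_l+\kappa},\qquad \kappa\Big(1-\sum_l\phi_lh_l\Big)=\lambda .
$$

We use two known facts. First, for each $\lambda>0$, the standard ridge limits [4, 22] give, in probability,

$$
{\rm E}_0(y_0-\mu)^2\to R=\frac{\sigma_*^2+\sum_le_l(1-h_l)^2}{1-\sum_l\phi_lh_l^2},\qquad {\rm E}_0[\mu y_0]\to\sum_le_lh_l. \tag{8}
$$

Second, the LOOCV score minus ${\rm E}_0(y_0-\mu)^2$ tends to zero uniformly on compact subsets of $(0,\infty)$ [3].

**Theorem 5.1.** *In this setting the following hold.*

*(i) Suppose that $\lambda_*$ minimizes $R$ over $(0,\infty)$. Let LOOCV choose from a fixed compact subset of $(0,\infty)$ that contains $\lambda_*$ and no other minimizer. Then its calibration slope converges in probability to a number in $(1/2,4/3)$.*

*(ii) Neither endpoint can be improved.*

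*(iii) The calibration slope tends to one in probability, uniformly over all EM fixed points with $\lambda$ in a fixed compact subset of $(0,\infty)$.*

Suppose that the signal is spread as the prior expects, so that $e_l=a\phi_l\nu_l$ for some $a>0$. Then stationarity of $R$ and a slope of one are the same equation, $R=a\kappa$ (Appendix C). This is consistent with the close agreement of EM and LOOCV in the large-sample simulations of [1], which draw $\beta$ from the prior.

In general the two goals can conflict. Appendix C gives models with ${\rm E}y_0^2=3$ in which LOOCV has error close to $2$ and slope close to $2/3$. In the same models, every penalty with limiting slope one has error close to $3$.

## 6 Conclusion

For Gaussian covariates and multi-index responses, tuning by the evidence has a meaning that does not rely on the prior being correct. At stationary points with enough residual degrees of freedom, it makes the predictions calibrated on new data. This holds for all log-concave priors and for local as well as global optima.

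Several restrictions remain. The bound is informative only when $d$ is somewhat larger than $n^{3/4}$, so it excludes near-interpolation. It also excludes priors that are not log-concave, such as the horseshoe, and the sparse covariates simulated in [1]. Lemma 3.1 holds for arbitrary covariates, but turning it into an out-of-sample guarantee for sparse designs remains open.

## Appendix A. Proof of Proposition 4.1

Write $\|\psi\|_2=\langle|\psi|^2\rangle^{1/2}$ and put

$$
c_l={\rm tr}\,C^l,\qquad c=c_1,\qquad z=c_q^{1/q},\qquad \Lambda^2=T+Sz .
$$

Then $\|C\|\le z\le c\le T$. Also $c_l\le z^{l-1}c$ for $l\ge1$, and $c_l\le z^l$ for $l\ge q$.

Either $\theta$ is $\Pi$-almost surely constant, or $z>0$ for every $G$. In the first case $z\equiv0$, (6) is trivial, and the steps involving $z$ are omitted.

### A.1 Four inequalities

The posterior is log-concave, and so is each of its affine images. The following hold for every $G$.

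**(I1)** By Borell's lemma [23], a seminorm of a log-concave vector has sub-exponential norm at most a constant times its mean. With Hölder's inequality, this gives $\big\||\psi_1||\psi_2||\psi_3|\big\|_2\lesssim\prod_i\|\psi_i\|_2$ for affine maps $\psi_i$.

**(I2)** The law of $r$ is $e^{-|r|^2/2}$ times a log-concave measure. The Brascamp–Lieb inequality [24] gives ${\rm Var}f(r)\le\langle|\nabla f|^2\rangle$. Hence

$$
GCG^{\rm T}\preceq I,\qquad 0\le d\le n,\qquad {\rm Var}|\tilde r|^2\le4n .
$$

It follows that $C^{1/2}G^{\rm T}GC^{1/2}\preceq I$, and so ${\rm tr}(GC^{l+1}G^{\rm T})\le c_l$ for $l\ge1$.

**(I3)** A centered log-concave vector $\psi$ with covariance $M$ satisfies ${\rm Var}|\psi|^2\lesssim\|M\|\,{\rm tr}M$.

To see this, recall that Theorem 1.1 of [21] gives ${\rm Var}|\xi|^2\lesssim j$ for every isotropic log-concave $\xi\in\mathbb R^j$. Let $m_1\ge m_2\ge\cdots$ be the eigenvalues of $M$, padded with zeros. Let $\xi_i$ be the standardized coordinates of $\psi$ along the eigenvectors with $m_i>0$. Then $|\psi|^2=\sum_j(m_j-m_{j+1})\sum_{i\le j}\xi_i^2$, so

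$$
{\rm sd}|\psi|^2\lesssim\sum_j(m_j-m_{j+1})\sqrt j\le\sum_j\frac{m_j}{\sqrt j}\le3\sqrt{m_1{\rm tr}M}.
$$

The last step splits the sum at $j={\rm tr}M/m_1$.

**(I4)** If $\psi$ is centered with covariance at most $aI$, then $|\langle\varphi\otimes\psi\rangle|\le\sqrt a\,\|\varphi\|_2$ for every tensor-valued $\varphi$. This is Bessel's inequality, applied to each coordinate of $\varphi$.

### A.2 Derivatives

Let $\nabla$ denote the derivative in $G$. Posterior moments are smooth in $G$, because $\Pi$ has moments of all orders. For a polynomial $\varphi(b)$ that does not depend on $G$,

$$
\nabla\langle\varphi\rangle=-\langle\tilde\varphi\otimes r\otimes\theta\rangle=-\langle\tilde\varphi\otimes\hat r\otimes\tilde\theta\rangle-\langle\tilde\varphi\otimes\tilde r\otimes\theta\rangle. \tag{9}
$$

By (I2) and (I4), its norm is at most $\sqrt{\rho z}\,\|\tilde\varphi\|_2+\big\||\tilde\varphi||\theta|\big\|_2$. So (I1) gives

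$$
|\nabla\langle\varphi\rangle|\lesssim\Lambda\|\psi_1\|_2\|\psi_2\|_2\qquad\text{if }|\varphi|\le|\psi_1||\psi_2|\text{ with }\psi_1,\psi_2\text{ affine}. \tag{10}
$$

When we use the product rule, the other $G$-dependent factors are frozen at the point of differentiation. The centering in a covariance may also be frozen, because the omitted term is quadratic in the change of the means.

For a unit vector $a$, (10) and (I2) give $|\nabla(a\cdot\hat r)|\lesssim|\hat\theta|+\Lambda\lesssim\Lambda$. Therefore

$$
|\nabla\hat r|\lesssim\sqrt n\,\Lambda,\qquad|\nabla\rho|\lesssim\sqrt\rho\,\Lambda .
$$

Applying (10) to $|C^{(q-1)/2}\tilde\theta|^2$ gives $|\nabla c_q|\lesssim q\Lambda c_q$. Applying it also to $|\theta|^2$ and $|\omega|^2$, we conclude that

$$
|\nabla\log Y|\lesssim\Lambda\qquad\text{for }Y\in\{S,T,w,z,\Lambda\}. \tag{11}
$$

Finally, let $u\in\mathbb R^n$ and $\psi\in\mathbb R^{p'}$ be centered, and define $D(u,\psi)=\sum_{ij}{\rm Cov}(u_i\psi_j,r_i\theta_j)$. Expanding $r$ and $\theta$ about their means gives

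$$
D(u,\psi)=\langle(u\cdot\hat r)(\psi\cdot\tilde\theta)\rangle+\langle(u\cdot\tilde r)(\psi\cdot\hat\theta)\rangle+\langle(u\cdot\tilde r)(\psi\cdot\tilde\theta)\rangle-\langle u\psi^{\rm T}\rangle\cdot GC. \tag{12}
$$

### A.3 A tail bound

The next lemma is a consequence of the Gaussian change-of-variables formula, as in Ramer [25].

**Lemma A.1.** *Let $f(G)$ be a $C^1$ vector field and $N(G)>0$ a $C^1$ function. Suppose that everywhere*

$$
|f|+|\nabla f|+|f|\,|\nabla\log N|\le K_0N .
$$

*Then $|G\cdot f-{\rm div}f|\le K_0(2t+2)N$ with probability at least $1-2e^{-t}$.*

*Proof.* Put $u=f/(K_0N)$, so that $|u|\le1$ and $|\nabla u|\le1$. For $s=\pm\frac12$, the map $G\mapsto G+su(G)$ is a diffeomorphism. Hence

$$
{\rm E}\big[\det(I+s\nabla u)\,e^{-sG\cdot u-s^2|u|^2/2}\big]=1 .
$$

The power series of the logarithm gives $\log\det(I+A)\ge{\rm tr}A-|A|^2$ when $|A|\le\frac12$. Thus $Z=G\cdot u-{\rm div}\,u$ satisfies ${\rm E}e^{\pm Z/2}\le e^{3/8}$, and ${\rm P}(|Z|>2t+1)\le2e^{-t}$. Finally, $Z$ differs from $(G\cdot f-{\rm div}f)/(K_0N)$ by at most one. ∎

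### A.4 Derivation of (6)

Take $f=GC^q$ and $N=q\Lambda\sqrt T\,z^{q-1}$. Note that $N\ge q\sqrt{ST}\,z^{q-1/2}$. For $0\le l\le q-1$, put

$$
u_l=GC^l\tilde\theta,\qquad\psi_l=C^{q-1-l}\tilde\theta .
$$

By the product rule, $\nabla f$ consists of the derivative of the explicit factor $G$ and the $q$ terms $\nabla\langle u_l\psi_l^{\rm T}\rangle$, with $u_l$ and $\psi_l$ frozen.

*The hypothesis of Lemma A.1.* We have $|f|\le c_{2q-1}^{1/2}\le\sqrt T\,z^{q-1}$, and $|\nabla\log N|\lesssim q\Lambda$ by (11). The parts of $\nabla f$ are bounded as follows.

- The explicit derivative has norm $\sqrt n\,|C^q|\le\sqrt n\,z^q\le N/q$.
- For $l\ge1$, (I2) gives $\|u_l\|_2^2\|\psi_l\|_2^2\le c_{2l}\,c_{2(q-l)-1}$. The two indices sum to $2q-1$, so one of them is at least $q$, and the product is at most $cz^{2q-2}$. By (10), the term is $O(N/q)$.
- For $l=0$ we have $u_0=\tilde r$, and we use (9) directly. By (I4) and (I1), $|\langle\tilde r\otimes\psi_0\otimes\tilde\theta\rangle|\lesssim\sqrt T\|\psi_0\|_2$. The second part of (9) is $O(\sqrt{nT}\|\psi_0\|_2)$. Since $\|\psi_0\|_2\le z^{q-1/2}$, this term is also $O(N/q)$.

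So the hypothesis holds with an absolute $K_0$.

*The divergence.* We have

$$
G\cdot f\le c_{q-1},\qquad {\rm div}f=nc_q-\sum_{l=0}^{q-1}D(u_l,\psi_l).
$$

To bound (12), we use four standard deviations:

$$
{\rm sd}(u_l\cdot\hat r)\le\sqrt\rho\,z^l,\qquad {\rm sd}(\psi_l\cdot\hat\theta)\le\sqrt T\,z^{q-l-1/2},
$$

$$
{\rm sd}(\psi_l\cdot\tilde\theta)\lesssim\sqrt c\,z^{q-l-1/2},\qquad {\rm sd}(u_l\cdot\tilde r)\lesssim\sqrt n\,z^l .
$$

The first two follow from ${\rm Cov}(u_l)\preceq z^{2l}I$ and ${\rm Cov}(\psi_l)=C^{2(q-l)-1}$. The third is (I3) for $C^{(q-1-l)/2}\tilde\theta$, which has covariance $C^{q-l}$. For the fourth, apply (I3) to the two vectors $z^{-l/2}u_l\pm z^{l/2}\tilde r\in\mathbb R^n$, whose covariances are at most $4z^lI$, and polarize.

The inner product subtracted in (12) equals ${\rm tr}(GC^{q+1}G^{\rm T})\ge0$. Consequently

$$
D(u_l,\psi_l)\le{\rm tr}(GC^{l+1}G^{\rm T})\,c_{q-l}+O(N/q).
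$$

The trace equals $n-d$ for $l=0$ and is at most $c_l$ otherwise. By Lemma A.1, with probability at least $1-2e^{-t}$,

$$
d\,z^q\le c_{q-1}+\sum_{l=1}^{q-1}c_lc_{q-l}+O(tN). \tag{13}
$$

If $z\le c/n$, then $d^2z\le ST$ directly. Otherwise $(c/z)^{1/(q-1)}\le e$. Hölder's inequality gives $c_l\le z^l(c/z)^{(q-l)/(q-1)}$ for $1\le l\le q$. Hence $c_{q-1}\le ez^{q-1}$ and $c_lc_{q-l}\le ecz^{q-1}$. Dividing (13) by $z^{q-1}$ yields

$$
dz\lesssim tq\big(T+\sqrt{STz}\big).
$$

Since $d\le S$, in all cases $d^2z\lesssim t^2q^2ST$. This proves (6), and also

$$
d\Lambda\lesssim tq\,S\sqrt T. \tag{14}
$$

### A.5 Derivation of (7)

Take $f_1=\langle\tilde r\tilde\omega^{\rm T}\rangle=G\langle\tilde\theta\tilde\omega^{\rm T}\rangle$, $f_2=\hat r\hat\omega^{\rm T}$ and $N=\sqrt S\,\Lambda w$.

By (I4), $|f_1|\le w$, and clearly $|f_2|\le\sqrt\rho\,w$. Section A.2 gives

$$
|\nabla f_1|\lesssim\sqrt{nT}\,w+\sqrt n\,\Lambda w,\qquad|\nabla f_2|\lesssim(\sqrt n+\sqrt\rho)\Lambda w .
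$$

Together with (11), both fields satisfy the hypothesis of Lemma A.1.

Let $\eta=|\tilde r|^2-(n-d)$. By (I2), $\|\eta\|_2\le2\sqrt n$ and $\|\hat r\cdot\tilde r\|_2\le\sqrt\rho$. From (9) and (12),

$$
{\rm div}f_1=n\gamma-D(\tilde r,\tilde\omega)=d\gamma-\langle(\hat r\cdot\tilde r)(\tilde\theta\cdot\tilde\omega)\rangle-\langle\eta\,(\theta\cdot\tilde\omega)\rangle+f_1\cdot GC,
$$

$$
{\rm div}f_2=d\,\hat\theta\cdot\hat\omega-\rho\gamma-\langle(\hat r\cdot\tilde r+\eta)(\tilde\theta\cdot\hat\omega)\rangle-\langle(\hat r\cdot\tilde r)(\theta\cdot\tilde\omega)\rangle .
$$

By Cauchy–Schwarz and (I1), each of the four posterior averages is $O(\sqrt{ST}\,w)=O(N)$. The same holds for $f_1\cdot GC$, because $|GC|^2\le c$.

Also $G\cdot f_1=\langle\tilde r\cdot G\tilde\omega\rangle$ and $G\cdot f_2=\hat r\cdot G\hat\omega$. By Lemma A.1, both absolute values in (7) are $O(tN)$, outside an event of probability $4e^{-t}$. Multiplying by $d$ and using (14) proves (7). ∎

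## Appendix B. Proofs of Theorem 3.2 and Corollary 3.3

Constants may now depend on $J$ and $k$. Put $\varepsilon_1=\varepsilon/K$. By taking $K$ large, we may assume that $\varepsilon_1$ is smaller than any given constant at the points under consideration.

### B.1 Reduction to a Gaussian matrix

Let $g'\in\mathbb R^{k'}$, with $k'\le k+1$, be an $L^2$-orthonormal basis of the span of $(U^{\rm T}x_0,y_0)$. By (D), the Gaussian vector $x_0-{\rm E}[x_0\mid U^{\rm T}x_0]$ is independent of $g'$. So we can write

$$
x_0=Ag,\qquad y_0=a\cdot g,\qquad g=(g',g''),\qquad {\rm E}gg^{\rm T}=I .
$$

Here $g''$ is standard Gaussian and independent of $g'$, and $a$ is a unit vector supported on the first $k'$ coordinates.

Let $G=[G',G'']$ contain the corresponding training rows, and put $\Gamma=G'^{\rm T}G'$. Then $\Delta=\|\Gamma/n-I\|$. We may assume $n\ge k'$, since otherwise $\Delta\ge1$. Define

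$$
\omega_j=\tau_jA^{\rm T}b_j,\qquad\omega_+=\sum_j\omega_j,\qquad\theta=a/\sigma-\omega_+ .
$$

Then $r=G\theta=(y-X\beta)/\sigma$. With $\omega=\omega_j$, the quantities of Sections 3 and 4 are related by

$$
\begin{gathered}
\ell_0=\rho-d,\qquad\ell_j=\langle r\cdot G\omega\rangle,\qquad v=\sigma^2(1+c),\qquad v_j=-\sigma^2\gamma,\qquad s_j=\sigma w,\\
{\rm E}_0(y_0-\mu)^2=\sigma^2|\hat\theta|^2,\qquad{\rm E}_0[\mu_j(y_0-\mu)]=\sigma^2\,\hat\theta\cdot\hat\omega .
\end{gathered} \tag{15}
$$

The block $G'$ need not be Gaussian. Write $G'=Q\Gamma^{1/2}$, where $Q$ has orthonormal columns. Independently of the data and of each other, draw a Haar orthogonal $n\times n$ matrix $O$ and a Wishart matrix $\Gamma_0\sim W_{k'}(n,I)$. Then

$$
G_0=O\,[\,Q\Gamma_0^{1/2},\,G''\,]
$$

has i.i.d. standard normal entries. Moreover, $OG=G_0M$, where $M={\rm diag}(\Gamma_0^{-1/2}\Gamma^{1/2},I)$.

The posterior is therefore the measure of Section 4 for $(G_0,M\theta,M\omega)$, with the same training inner products.

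Gaussian singular value bounds [26] give $\|(\Gamma_0/n)^{1/2}-I\|\lesssim\sqrt{\log(e/\delta)/n}$ with probability at least $1-\delta/4$. On that event,

$$
\|M-I\|\lesssim\varepsilon_1. \tag{16}
$$

### B.2 Uniformity

Both $M$ and the hyper-parameters depend on the data, so we need Proposition 4.1 uniformly. For each integer $H\ge\log(en/\delta)$, let $\mathcal P_H$ be the set of triples $(\log\sigma,\log\tau,M)$ such that:

- each logarithm lies in $[-H,H]$;
- $M={\rm diag}(M',I)$ and $\|M-I\|\le\frac12$.

This set is convex and has dimension at most $J+1+(k+1)^2$.

Let $G_0'$ be the first $k'$ columns of $G_0$. By Markov's inequality, with probability at least $1-\delta/4$,

$$
|G_0'|^2+\sum_j\int|G_0A^{\rm T}b_j|^2\,d\Pi\le4(k'+J)n/\delta .
$$

Work on this event, and put $\Xi(b)=1+\sum_j(|A^{\rm T}b_j|+|G_0A^{\rm T}b_j|)$. Then $\int\Xi^2d\Pi\le e^{O(H)}$. On $\mathcal P_H$, the vectors $M\theta$, $M\omega_j$, $G_0M\theta$, $G_0M\omega_j$ and their derivatives in the parameters all have norm at most $e^{O(H)}\Xi$.

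We next bound the posterior moments of $\Xi$. By Jensen's inequality, $Z=\int e^{-|r|^2/2}d\Pi$ satisfies $\log(1/Z)\le e^{O(H)}$. By (I1), $\int e^{\Xi/\Xi_0}d\Pi\le2$ for some $\Xi_0\le e^{O(H)}$. The posterior density with respect to $\Pi$ is at most $1/Z$, so Jensen's inequality gives

$$
\langle\Xi\rangle\le\Xi_0\log(2/Z)\le e^{O(H)} .
$$

By (I1) for the posterior, every fixed moment of $\Xi$ is at most $e^{O(H)}$.

The derivative of $\langle\varphi\rangle$ in a parameter is $\langle\dot\varphi\rangle-{\rm Cov}(\varphi,r\cdot\dot r)$. Since $S,T,w\ge1$, the following two functions are therefore $e^{O(H)}$-Lipschitz on $\mathcal P_H$:

- the left side of (6) divided by $ST$;
- the left side of (7) divided by $S^{3/2}T^{1/2}w$.

Choose a deterministic net of $\mathcal P_H$, of size $e^{O(H)}$, so fine that these functions change by at most one on passing to the nearest net point. At each net point, apply Proposition 4.1 to every $\omega\in\{\theta,\omega_1,\dots,\omega_J,\omega_+\}$, with $t$ a sufficiently large multiple of $H$. The failure probability is at most $e^{-H}/10$, and its sum over $H$ is at most $\delta/4$.

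Thus, with probability at least $1-\delta$, (16) holds and (6) and (7) hold throughout every $\mathcal P_H$, with $t,q\lesssim H$.

### B.3 Proof of Theorem 3.2

Fix $(\tau,\sigma)$ as in the theorem and take $H=\lceil L\rceil$. The condition $\ell_0\le d$ means $\rho\le2d$, so $S\le3n$.

By (16), removing $M$ changes $T$, $w$ and $\|C\|$ by bounded factors. It changes $\gamma$ and $\hat\theta\cdot\hat\omega$ by $O(\varepsilon_1\sqrt T\,w)$. Dividing (7) by $d^2$, we obtain in the original variables

$$
\Big|\frac{\langle\tilde r\cdot G\tilde\omega\rangle}d-\gamma\Big|+\Big|\frac{\hat r\cdot G\hat\omega}d-\hat\theta\cdot\hat\omega+\frac\rho d\gamma\Big|\lesssim\varepsilon_1\sqrt T\,w. \tag{17}
$$

Take $\omega=\theta$ and put $V=1+c$. Then (17) reads

$$
|n/d-V|+\big|\rho V/d-|\hat\theta|^2\big|\lesssim\varepsilon_1T .
$$

It follows that $T=V+|\hat\theta|^2\le3V+O(\varepsilon_1T)$. Hence $T\le4V$ and $V\le2n/d$. Since $\rho/d=1+\ell_0/d$, we obtain (5).

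Now take $\omega=\omega_j$ and add the two expressions in (17). This gives

$$
\hat\theta\cdot\hat\omega=\frac{\ell_j+\gamma\ell_0}{d}+O(\varepsilon_1\sqrt V\,w).
$$

Multiplying by $\sigma^2$ and using (15) gives (4). ∎

For use below, (6) also gives

$$
\|C\|\,c\lesssim L^4nV^2/d^2\lesssim\varepsilon_1^2. \tag{18}
$$

### B.4 Proof of Corollary 3.3

Write $e_0=y_0-\mu$. Since $1/d\le\varepsilon_1$, we have $\ell_0\le3\le d$, so the theorem applies. Both $\sigma^2$ and $|v_j|$ are at most $s_j\sqrt v$. Therefore

$$
|{\rm E}_0\mu_je_0|\lesssim\varepsilon_1s_j\sqrt v,\qquad|{\rm E}_0e_0^2/v-1|\lesssim\varepsilon_1. \tag{19}
$$

Expanding the square proves (ii).

Since $s_+^2=v+{\rm E}_0\mu^2$, (19) gives $|{\rm E}_0\mu e_0|\lesssim\varepsilon_1({\rm E}_0e_0^2+{\rm E}_0\mu^2)$. The identity

$$
1={\rm E}_0e_0^2+{\rm E}_0\mu^2+2{\rm E}_0\mu e_0
$$

then shows that $s_+\lesssim1$, and (i) follows.

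For (iii), we compare both distributions with $N(\mu,v)$.

*The true distribution.* Given $\mu$, the law of $y_0$ is normal. Its mean is $(1+\alpha)\mu$ and its variance is ${\rm E}_0e_0^2-\alpha^2{\rm E}_0\mu^2$, where $\alpha={\rm E}_0\mu e_0/{\rm E}_0\mu^2$. By (19),

$$
\zeta=|\alpha|\sqrt{{\rm E}_0\mu^2/v}\lesssim\varepsilon_1\big/\sqrt{{\rm E}_0\mu^2}.
$$

The standardized shift of the mean has $L^2$ norm $\zeta$, and the ratio of the variances is $1-\zeta^2+O(\varepsilon_1)$. So the expected Kolmogorov distance from $N(\mu,v)$ is $O(\zeta+\varepsilon_1)$.

*The predictive distribution.* We use the two-replica argument for random projections [27]. Here $g$ is standard Gaussian. After subtracting $\mu$ and dividing by $\sigma$, the predictive characteristic function is

$$
\chi(u)=e^{-u^2/2}\langle e^{-iu\,g\cdot\tilde\theta}\rangle .
$$

For independent posterior draws $\theta^1,\theta^2$, put $Y=1+|\theta^1-\theta^2|^2/2$. Then $Y\ge1$ and $\langle Y\rangle=V$, and ${\rm Var}\,Y\lesssim\varepsilon_1^2$ by (I3) and (18).

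We have ${\rm E}_0|\chi|^2=\langle e^{-u^2Y}\rangle$, and ${\rm E}_0\chi\ge e^{-u^2V/2}$ by Jensen's inequality. Taylor's theorem now gives

$$
{\rm E}_0\big|\chi(u)-e^{-u^2V/2}\big|^2\le\langle e^{-u^2Y}\rangle-e^{-u^2V}\lesssim\varepsilon_1^2u^4e^{-u^2}.
$$

By Fourier inversion, the Kolmogorov distance from $N(\mu,v)$ is at most $\pi^{-1}\int_0^\infty|\chi(u)-e^{-u^2V/2}|\,du/u$. Its expectation is $O(\varepsilon_1)$.

Since ${\rm E}_0\mu^2\lesssim1$, the triangle inequality proves (iii). ∎

## Appendix C. Proof of Theorem 5.1

We have $|\hat\beta|^2\le|y|^2/(n\lambda)$ and $|\partial\hat\beta/\partial\lambda|\le|\hat\beta|/\lambda$. The limits (8) are therefore uniform on compact sets.

Put $R_\infty=\sigma_*^2+\sum_le_l$. By (8), the limits of ${\rm E}_0\mu y_0$ and ${\rm E}_0\mu^2$ are

$$
m_1=\sum_le_lh_l,\qquad m_2=R-R_\infty+2m_1=\sum_le_lh_l^2+R\sum_l\phi_lh_l^2 .
$$

The limiting slope is $m_1/m_2$. As $\lambda$ ranges over $(0,\infty)$, $\kappa$ increases smoothly over an interval $(\kappa_0,\infty)$.

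**Part (i).** By uniform convergence, the LOOCV penalty tends to $\lambda_*$. As $\kappa\to\infty$,

$$
R=R_\infty-2\kappa^{-1}\sum_le_l\nu_l+O(\kappa^{-2}).
$$

So $R<R_\infty$ at $\lambda_*$, which means $m_1/m_2>1/2$.

Since $\partial h_l/\partial\log\kappa=-h_l(1-h_l)$, stationarity of $R$ reads

$$
\sum_le_lh_l(1-h_l)^2=R\sum_l\phi_lh_l^2(1-h_l). \tag{20}
$$

The right side is less than $R\sum_l\phi_lh_l^2$. Hence

$$
m_2>\sum_le_lh_l\big\{h_l+(1-h_l)^2\big\}\ge\tfrac34m_1 .
$$

**Part (ii).** In both examples, $\sigma_*=1$, there are two eigenspaces, and $\eta\downarrow0$.

*Upper endpoint.* Take $(\nu_1,\phi_1,e_1)=(1,\eta^2,4\eta)$ and $(\nu_2,\phi_2,e_2)=(\eta,1/(2\eta),0)$. Then $\kappa_0\to1/2$. Uniformly for $\kappa\ge1/4$,

$$
\frac{R-1}{\eta}\to\frac{4\kappa^2}{(1+\kappa)^2}+\frac1{2\kappa^2}.
$$

The limit decreases up to $\kappa=1$ and increases afterwards. So minimizers exist for small $\eta$ and tend to $\kappa=1$. There $m_1/\eta\to2$ and $m_2/\eta\to3/2$, and the slope tends to $4/3$.

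*Lower endpoint.* Take $(\nu_1,\phi_1,e_1)=(1,1/2,0)$ and $(\nu_2,\phi_2)=(\eta,\eta)$, with $e_2>1$ fixed. Then $\kappa_0=0$. At $\kappa=0$, $R$ equals $2/(1-2\eta)$ and has a negative derivative. Since $R$ also falls below $R_\infty$, a positive finite minimizer exists. There are two cases.

- If $\kappa\ge\sqrt\eta$, then $h_2\to0$ and $R\ge1+e_2-o(1)$.
- If $\kappa<\sqrt\eta$, then $h_1\to1$ and $R=2\{1+e_2(1-h_2)^2\}+o(1)$.

At every minimizer, therefore, $h_1,h_2\to1$ and $R\to2$. The slope tends to $e_2/(1+e_2)$, which approaches $1/2$ as $e_2\downarrow1$.

**Part (iii).** With probability tending to one, $\|X\|^2=O(n)$. Then the eigenvalues of $B=n\lambda(XX^{\rm T}+n\lambda I)^{-1}$ are bounded away from zero, uniformly on the compact set. So $d\asymp n$, and at a fixed point $\sigma^2=y^{\rm T}By/(n+2)\asymp1$.

With $\delta=1/n$ we have $L=O(\log n)$, so $\varepsilon\to0$ in probability. Also ${\rm E}_0\mu^2$ converges uniformly to $m_2>0$. Corollary 3.3(i) completes the proof. ∎

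**The remarks in Section 5.** Suppose that $e_l=a\phi_l\nu_l$. Since $\nu_l(1-h_l)=\kappa h_l$, both (20) and $m_1=m_2$ reduce to $R=a\kappa$.

Now take the second example with $e_2=2$. The equation $m_1=m_2$ forces $Rh_1^2/2\le2h_2(1-h_2)\le1/2$. For small $\eta$ this excludes $\kappa<\sqrt\eta$, so $R\ge3-o(1)$. It also gives $R=R_\infty-m_1\le3$.
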